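# Optimal distributed estimation of α-centrality in undirected networks with bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two neighbors in a social network can talk to each other without valuing each other equally. In this paper we ask how this asymmetry limits the speed at which agents can learn their α-centrality. We consider networks with at most $N$ nodes in which the two weights of each link differ by a factor of at most $K$ and the attenuated influence matrix has column sums at most $\kappa\in[1/2,1)$, these bounds being known to the agents. For $1\le n\le N-2$, we show that the least worst-case relative error in the maximum norm, over all $n$-round protocols, is within a factor $O(n)$ of $r(KN^{1/n})^n$, where $r$ is an explicit algebraic function. The lower bound allows unlimited messages. The upper bound is attained by a Chebyshev iteration that sends one value per round and is tuned to the effective asymmetry $KN^{1/n}$ instead of the spectrum. Its analysis rests on a resolvent inequality that strengthens the recently proved ellipse theorem for nonreversible Markov chains.

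## I. Introduction

Centrality indices rank the nodes of a network by importance, and α-centrality [1] was designed for networks whose relations are not reciprocated in equal measure. When nobody knows the whole network, the indices have to be computed by exchanging messages, and the number of communication rounds is a basic measure of cost.

Several protocols of this kind are available. In [2], distributed algorithms are given for degree, closeness, betweenness and PageRank. In [3], Montijano, Oliva and Gasparri estimate and control α-centrality in *undirected asymmetric* networks, where communication is bidirectional but $w_{ij}$ may differ from $w_{ji}$. Their estimator is a fixed-point iteration, and its error bound involves no explicit measure of asymmetry.

The two extreme cases behave very differently. For symmetric weights, the Chebyshev method [4] gives a square-root acceleration in the Euclidean norm. It is applied to consensus in [5], and matching lower bounds for decentralized optimization are obtained on paths in [6]. For arbitrary stochastic matrices, it is shown in [7] that first-order methods cannot improve the worst-case rate of the plain iteration.

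Between these extremes, acceleration has been studied through the spectrum. In [8] and [9], asymptotic rates are derived when the eigenvalues lie in suitable regions of the plane. In [10], it was conjectured that bounded asymmetry along cycles confines the spectrum of a Markov chain to an ellipse. A version based on stationary flows is proved in [11], where it is also shown that the numerical range in the stationary inner product can leave the conjectured ellipse. The conjecture itself was recently proved by Kolchinsky, Ohga and Ito [12].

Together, [8] and [12] give an asymptotic rate for a fixed network. However, $N$ rounds suffice to tell every agent everything, so the limits of communication concern the transient. Eigenvalues do not control the transient of a nonnormal matrix, and we shall see that the iteration tuned to the ellipse can make errors exponential in the number of rounds.

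In this work we ask: *how accurately can any protocol estimate α-centrality in $n$ rounds if $w_{ij}\le Kw_{ji}$ on every link?* To our knowledge, this question has not been studied. Our contribution has three parts.

i) We bound the maximum norm of Chebyshev polynomials of substochastic matrices with bounded asymmetry. This gives a finite-time guarantee, with explicit constants, for a protocol that sends one value per round.

ii) For $\alpha\|\mathbf W\|_1\le\kappa$ with $\kappa\in[1/2,1)$, and $n\le N-2$, we prove that no protocol improves this worst-case guarantee by more than a factor $O(n^2)$. Size and asymmetry thus enter the optimal exponent only through $KN^{1/n}$.

iii) We deduce the number of rounds needed for high accuracy. For fixed $K>1$, as $\kappa\to1$ in the range of sizes and accuracies specified in Section IV, the best possible speed-up over the estimator of [3] is $(K+1)/(K-1)$.

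The Chebyshev recursion is classical. What is new is its tuning, its analysis and its optimality. Two ideas in the analysis have precedents. Eigenvector ratios and a convexity argument in two variables are used in [12]. Pairing opposite flows to compare drift with entropy is used in [13], where the speed of a symmetric nearest-neighbor walk on a group of growth rate $v$ is bounded by $\tanh(v/2)$.

Section II sets up the model. Section III presents and analyzes the protocol, and Section IV proves its optimality. Section V gives examples and Section VI concludes.

## II. Preliminaries

Consider agents on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. As in the control example of [3], self-loops are allowed. The influence matrix $\mathbf W=[w_{ij}]$ is nonnegative and vanishes outside $\mathcal E$. Given $\alpha>0$ and a nonzero vector $\mathbf z\ge0$, the α-centrality is

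$$\boldsymbol\rho=(\mathbf I-\alpha\mathbf W^T)^{-1}\mathbf z .$$

**Assumption 1.** There are $\kappa\in(0,1)$ and a positive vector $\mathbf v$ such that $\alpha\mathbf W^T\mathbf v\le\kappa\mathbf v$.

This is equivalent to the usual requirement that $\alpha\mathbf W$ have spectral radius below one. Indeed, for any $\kappa$ above that radius one may take $\mathbf v=(\mathbf I-\alpha\mathbf W^T/\kappa)^{-1}\mathbf 1$. The choice $\mathbf v=\mathbf 1$ gives the locally checkable condition $\alpha\|\mathbf W\|_1\le\kappa$.

**Assumption 2.** There is $K\ge1$ such that $w_{ij}\le Kw_{ji}$ for all $i,j$.

We write

$$\theta_0=\tfrac12\log K,\qquad \tau=\tanh\theta_0=\frac{K-1}{K+1}.$$

Let $\mathcal C(N,K,\kappa)$ be the class of instances with at most $N$ nodes that satisfy both assumptions with $\mathbf v=\mathbf 1$.

In an *$n$-round protocol*, agent $i$ initially knows its label, its neighbors, $z_i$, the weights $w_{ij}$ and $w_{ji}$ of its own links, and the parameters $\alpha,N,K,\kappa,n$. In each round it may perform any computation and send arbitrary messages to its neighbors. At the end it outputs an estimate $c_i$. The quantity of interest is

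$$E_n=\inf_{\text{protocols}}\ \sup_{\mathcal C(N,K,\kappa)}\frac{\|\mathbf c-\boldsymbol\rho\|_\infty}{\|\boldsymbol\rho\|_\infty},$$

where the expected error is used for randomized protocols.

The estimator of [3] is

$$\mathbf c(t+1)=\alpha\mathbf W^T\mathbf c(t)+\mathbf z. \tag{1}$$

Started from $\mathbf z$, its error after $n$ rounds is $-(\alpha\mathbf W^T)^{n+1}\boldsymbol\rho$. Its worst relative error on the class is therefore $\kappa^{n+1}$, whatever the value of $K$. This is attained when $\mathbf z=\mathbf 1$ and $\alpha\mathbf W^T\mathbf 1=\kappa\mathbf 1$.

Our results are expressed through the function

$$r(X)=\frac{2\kappa X}{X+1+\sqrt{(X+1)^2-4\kappa^2X}},\qquad X\ge1.$$

It is the root in $(0,1)$ of

$$\kappa\Big(\frac pr+qr\Big)=1,\qquad p=\frac X{X+1},\quad q=\frac1{X+1}. \tag{2}$$

Equivalently, $r(e^{2\sigma})=e^{-f(\sigma)}$, where $f(\sigma)>0$ is defined by

$$\cosh(\sigma+f(\sigma))=\kappa^{-1}\cosh\sigma. \tag{3}$$

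Differentiation gives $f'(\sigma)=\sinh\sigma/\sqrt{\sinh^2\sigma+1-\kappa^2}-1$. Hence $f$ is decreasing, convex and 1-Lipschitz on $[0,\infty)$. The function $r$ increases from the classical Chebyshev rate $\kappa/(1+\sqrt{1-\kappa^2})$ to the limit $\kappa$.

We denote by $T_n$ the Chebyshev polynomial, so that $T_n(\cosh\zeta)=\cosh n\zeta$, and by $\mathrm i$ the imaginary unit.

## III. Accelerated Estimation of Node α-Centrality

Given a parameter $\sigma\ge0$, set

$$\xi=\frac{\cosh\sigma}{\kappa},\qquad \omega_0=1,\qquad \omega_t=\frac{2\xi T_t(\xi)}{T_{t+1}(\xi)}\quad(t\ge1).$$

Each agent starts from $c_i(0)=z_i$ and runs

$$c_i(t+1)=\omega_t\Big(\alpha\sum_jw_{ji}c_j(t)+z_i\Big)+(1-\omega_t)\,c_i(t-1), \tag{4}$$

the last term being absent for $t=0$. By the three-term recurrence for $T_t$, in vector form we have

$$\mathbf c(n)-\boldsymbol\rho=\frac{T_n(\xi\alpha\mathbf W^T)}{T_n(\xi)}\,(\mathbf z-\boldsymbol\rho). \tag{5}$$

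To bound the numerator, we study nonnegative matrices $\mathbf P=[p_{ij}]$ such that, for some positive numbers $m_i$,

$$\mathbf P\mathbf 1\le\mathbf 1,\qquad m_ip_{ij}\le Km_jp_{ji}\quad\text{for all }i,j. \tag{6}$$

For a node $o$ we put $M_o=\sum_jm_j/m_o$. The plan is to bound row $o$ of the resolvent by a power of $M_o$ that varies over the complex plane. We then integrate along a curve on which this power is exactly offset by the size of $T_n$. We begin with a scalar fact.

**Lemma 1.** *Let $0\le b\le1$, let $a>0$ with $a\ge b$, and put $\Psi(t)=\sqrt{\sinh^2t+b^2}$. Then*

$$\Phi(u,t)=\frac{a\cosh u-\Psi(t)}{\sinh t}$$

*is convex on $\mathbb R\times(0,\infty)$.*

*Proof.* Write $S=\sinh t$, $C=\cosh t$, $H=\cosh u$ and $y=bC/\Psi$. Since $b\le1$, we have $y\in[0,1]$. From $(\Psi/S)'=-b^2C/(S^2\Psi)$ we obtain

$$S^3\Big(\frac\Psi S\Big)''=b^2\Big(\frac{C^2+1}{\Psi}+\frac{C^2S^2}{\Psi^3}\Big)=bC\,y\Big(2+\frac{1-y^2}{C^2}\Big)\le bC\,y(3-y^2)\le2aC .$$

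Using $(1/S)''=(C^2+1)/S^3$, it follows that

$$\Phi_{uu}=\frac{aH}{S}>0,\qquad \Phi_{ut}=-\frac{aC\sinh u}{S^2},\qquad \Phi_{tt}\ge a\,\frac{H(C^2+1)-2C}{S^3}.$$

Therefore $\Phi_{uu}\Phi_{tt}-\Phi_{ut}^2\ge a^2(H-C)^2/S^4\ge0$. ∎

The next lemma is the central step.

**Lemma 2.** *Let $\mathbf P$ satisfy (6). Let $\theta\ge\theta_0$, $\sigma>0$ and $\zeta=s+\mathrm i\psi$ with $s>0$, and define*

$$k=\tanh\sigma\,\operatorname{Re}\coth\zeta=\frac{\tanh\sigma\,\sinh s\cosh s}{\sinh^2s+\sin^2\psi},\qquad e^{\mathrm i\varphi}=\frac{\sinh\zeta}{|\sinh\zeta|}. \tag{7}$$

*Suppose that $k\le1$ and $s=k\sigma+(1-k)\theta$. If $\lambda\in\mathbb C$ satisfies*

$$\Delta(\lambda):=\operatorname{Re}\Big[e^{-\mathrm i\varphi}\Big(\lambda-\frac{\cosh\zeta}{\cosh\sigma}\Big)\Big]>0,$$

*then $\lambda\mathbf I-\mathbf P$ is invertible and, for every node $o$,*

$$\sum_j\big|[(\lambda\mathbf I-\mathbf P)^{-1}]_{oj}\big|\le\frac{M_o^{(1-k)/2}}{\Delta(\lambda)}. \tag{8}$$

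*Proof.* Put $\gamma=(1-k)/2\in[0,1/2]$. We first derive an inequality for a single link and then sum it over the network.

*Step 1: one link.* Take $b=|\cos\varphi|$ in the definition of $\Psi$, and now write $S=\sinh s$, $C=\cosh s$. Since $\sinh\zeta=S\cos\psi+\mathrm iC\sin\psi$ and $\cosh\zeta=C\cos\psi+\mathrm iS\sin\psi$,

$$\Psi(s)=\frac{SC}{|\sinh\zeta|}=\operatorname{Re}(e^{-\mathrm i\varphi}\cosh\zeta),\qquad k=\frac{\Psi(s)^2\tanh\sigma}{SC}.$$

Set $a=\Psi(s)/\cosh\sigma$ and $\mu=C/\Psi(s)$. Then $\Delta(\lambda)=\operatorname{Re}(e^{-\mathrm i\varphi}\lambda)-a$. Moreover,

$$a^2-b^2=S^2-\Psi(s)^2\tanh^2\sigma=SC\,(\tanh s-k\tanh\sigma)\ge0,$$

because $s\ge k\sigma$ and $\tanh$ is increasing and concave on $[0,\infty)$. Thus Lemma 1 applies.

At $(u,t)=(\sigma,s)$ the function $\Phi$ vanishes and has gradient $(\mu k,-\mu)$. By convexity and the hypothesis on $s$,

$$\Phi(u,t)\ge\mu\,[k(u-\sigma)-(t-s)]=-\mu\,[t-u+2\gamma(u-\theta)].$$

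The Cauchy–Schwarz inequality gives $\operatorname{Re}[e^{-\mathrm i\varphi}\cosh(t+\mathrm i\chi)]\le\Psi(t)$ for real $\chi$. Hence, for all real $u,\chi$ and all $t\ge0$ (the case $t=0$ following by continuity),

$$\operatorname{Re}[e^{-\mathrm i\varphi}\cosh(t+\mathrm i\chi)]\le a\cosh u+\mu\sinh t\,[t-u+2\gamma(u-\theta)]. \tag{9}$$

*Step 2: the network.* Both conclusions follow once we show, for every complex vector $\mathbf x$ and every node $o$, that

$$\Delta(\lambda)\,|x_o|\le M_o^\gamma\|\mathbf y\|_\infty,\qquad\mathbf y=(\lambda\mathbf I-\mathbf P)\mathbf x. \tag{10}$$

By (6), $p_{ij}>0$ if and only if $p_{ji}>0$. Restricting to the component of $o$ can only decrease the right side of (10), so we may assume that the links with positive weights form a connected graph. By continuity, we may also assume that no entry of $\mathbf x$ is zero.

Fix $\beta>\|\mathbf y\|_\infty$. Consider the continuous-time Markov chain that jumps from $i$ to $j$ at rate $p_{ij}|x_j|/|x_i|$ and, in addition, from $i$ to $o$ at rate $\beta/(\mu|x_i|)$. It is irreducible, so it has a positive stationary probability vector $\boldsymbol\pi$. Define

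$$F_{ij}=\pi_ip_{ij}\frac{|x_j|}{|x_i|},\qquad h_i=\log|x_i|+\gamma\log\frac{m_i}{\pi_i}.$$

Stationarity, applied to the function $h$, gives

$$\mu\sum_{i,j}F_{ij}(h_j-h_i)=\beta\sum_i\frac{\pi_i}{|x_i|}(h_i-h_o). \tag{11}$$

Multiplying the $i$th equation of $\lambda\mathbf x=\mathbf P\mathbf x+\mathbf y$ by $\pi_i/x_i$ and summing, we also get

$$\lambda=\sum_{i,j}\pi_ip_{ij}\frac{x_j}{x_i}+\sum_i\pi_i\frac{y_i}{x_i}. \tag{12}$$

Take a link $\{i,j\}$ with $i\ne j$ and $p_{ij}>0$, oriented so that $F_{ij}\ge F_{ji}$. Let $G=\sqrt{F_{ij}F_{ji}}=\sqrt{\pi_ip_{ij}\pi_jp_{ji}}$, and define $t\ge0$ and $u\in\mathbb R$ by

$$F_{ij}=Ge^{t},\quad F_{ji}=Ge^{-t},\quad\pi_ip_{ij}=Ge^{u},\quad\pi_jp_{ji}=Ge^{-u}.$$

Then $t-u=\log|x_j/x_i|$, while (6) gives $2(u-\theta)\le\log(m_j/\pi_j)-\log(m_i/\pi_i)$. Consequently,

$$t-u+2\gamma(u-\theta)\le h_j-h_i .$$

The two terms of (12) belonging to this link add up to $2G\cosh(t+\mathrm i\chi)$, where $\chi=\arg(x_j/x_i)$. By (9), their contribution to $\operatorname{Re}(e^{-\mathrm i\varphi}\lambda)$ is at most

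$$a(\pi_ip_{ij}+\pi_jp_{ji})+\mu(F_{ij}-F_{ji})(h_j-h_i).$$

A self-loop contributes $\pi_ip_{ii}\cos\varphi\le a\pi_ip_{ii}$. We add these bounds and use $\sum_{i,j}\pi_ip_{ij}\le1$, $|y_i|\le\beta$ and (11), obtaining

$$\begin{aligned}\Delta(\lambda)&\le\beta\sum_i\frac{\pi_i}{|x_i|}(1+h_i-h_o)\le\beta\sum_i\frac{\pi_i}{|x_i|}e^{h_i-h_o}\\&=\frac{\beta}{|x_o|}\sum_i\pi_i\Big(\frac{m_i\pi_o}{m_o\pi_i}\Big)^\gamma\le\frac{\beta}{|x_o|}(\pi_oM_o)^\gamma .\end{aligned}$$

The last step is Jensen's inequality. Since $\pi_o\le1$, letting $\beta\downarrow\|\mathbf y\|_\infty$ proves (10). ∎

**Remark 1 (Relation to the ellipse theorem).** Let $K>1$ and take $s=\sigma=\theta=\theta_0$. Then $k\in[\tau^2,1]$. The point $\cosh\zeta/\cosh\sigma=\cos\psi+\mathrm i\tau\sin\psi$ runs over the boundary of a filled ellipse $\Omega$, with outward normal $e^{\mathrm i\varphi}$. For $\lambda\notin\Omega$, choosing the nearest boundary point in Lemma 2 gives

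$$\sum_j\big|[(\lambda\mathbf I-\mathbf P)^{-1}]_{oj}\big|\le\frac{M_o^{2K/(K+1)^2}}{\operatorname{dist}(\lambda,\Omega)} .$$

The invertibility alone is the ellipse theorem of [12]. For the optimal rate we need the larger family of bounds with $\sigma>\theta$.

**Theorem 1.** *Let $\mathbf P$ satisfy (6), let $o$ be a node and let $n\ge1$. If $e^{2\sigma}\ge K(8M_o)^{1/n}$, then*

$$\sum_j\big|[T_n(\mathbf P\cosh\sigma)]_{oj}\big|\le7(n+1)e^{n\sigma}.$$

*Proof.* Put $\delta=1/n$, $\theta=\theta_0+\delta$ and $D=\sigma-\theta$. Since $8>e^2$ and $M_o\ge1$, we have $D>0$ and $M_o\le e^{2nD}$.

*Step 1: the curve.* For each real $\psi$, consider the equation

$$s-\theta=D\,k(s,\psi), \tag{13}$$

with $k$ as in (7). The left side is smaller at $s=\theta$. It is at least the right side at $s=\sigma$, since $k(\sigma,\psi)\le1$. So there is a root $s\in(\theta,\sigma]$. At this root $k=(s-\theta)/D\le1$, and the hypotheses of Lemma 2 hold.

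By the partial fraction expansion of $\coth$, equation (13) is equivalent to

$$1-\frac\theta s=D\tanh\sigma\sum_{l\in\mathbb Z}\frac1{s^2+(\psi-\pi l)^2}.$$

The left side has positive derivative in $s$ and the right side has negative derivative. The root $s(\psi)$ is therefore unique and smooth. By (7), it is a decreasing function of $\sin^2\psi$.

To bound its variation, let $y=s(\psi)-\theta>0$. From (7), $k\ge\tanh\sigma\tanh s\ge\tanh D\tanh y$. Thus

$$1+y\ge y\coth y\ge D\tanh D\ge D-1,$$

which shows that $\sigma-2\le s(\psi)\le\sigma$. Since $s$ is monotone on each quarter of $[0,2\pi]$, the path $\zeta(\psi)=s(\psi)+\mathrm i\psi$, $0\le\psi\le2\pi$, has length at most $2\pi+8$.

*Step 2: the curve surrounds the spectrum.* Define the closed curve

$$\lambda(\psi)=\frac{\cosh(\zeta(\psi)+\delta)}{\cosh\sigma},$$

and let $\Delta_\psi$ be the function $\Delta$ of Lemma 2 at $\zeta(\psi)$. The addition formula for $\cosh$ and the inequality $\operatorname{Re}(e^{-\mathrm i\varphi}\cosh\zeta)>0$ yield

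$$\Delta_\psi(\lambda(\psi))\ge\frac{\sinh\delta\,|\sinh\zeta|}{\cosh\sigma}>0. \tag{14}$$

By Lemma 2, every eigenvalue $\lambda_0$ of $\mathbf P$ has $\Delta_\psi(\lambda_0)\le0$. Hence $(\lambda(\psi)-\lambda_0)/\sinh\zeta(\psi)$ has positive real part for all $\psi$. The curve $\sinh\zeta=e^\zeta(1-e^{-2\zeta})/2$ winds once around zero, so $\lambda(\psi)$ winds once around $\lambda_0$. Cauchy's formula now gives

$$T_n(\mathbf P\cosh\sigma)=\frac1{2\pi\mathrm i}\oint\cosh(n\zeta+1)\,(\lambda\mathbf I-\mathbf P)^{-1}\,d\lambda .$$

*Step 3: the integral.* Since $ns\ge1$, we have $|\cosh(n\zeta+1)|\le0.51\,e^{ns+1}$. By (13),

$$M_o^{(1-k)/2}\le e^{nD(1-k)}=e^{n(\sigma-s)} .$$

The product of these two bounds does not depend on $s$. Finally, (14) and $s\ge\delta$ give

$$\frac{|d\lambda|}{\Delta_\psi(\lambda)}\le\frac{|\sinh(\zeta+\delta)|}{\sinh\delta\,|\sinh\zeta|}|d\zeta|\le(\coth\delta+\coth s)\,|d\zeta|\le2(n+1)\,|d\zeta| .$$

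By (8), the required row sum is at most

$$\frac{2\pi+8}{2\pi}\cdot0.51\,e\cdot2(n+1)\,e^{n\sigma}<7(n+1)e^{n\sigma}.\qquad∎$$

We can now bound the estimation error.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $n\ge1$ and $M\ge1$. Run (4) with $e^{2\sigma}=K(8M)^{1/n}$. Then every agent $i$ with $\|\mathbf v\|_2^2/v_i^2\le M$ satisfies*

$$|c_i(n)-\rho_i|\le40(n+1)\,r(KM^{1/n})^n\;v_i\max_j\frac{\rho_j}{v_j}. \tag{15}$$

*Proof.* Let $\mathbf V=\operatorname{diag}(\mathbf v)$ and $\mathbf P=\kappa^{-1}\mathbf V^{-1}\alpha\mathbf W^T\mathbf V$. This matrix satisfies (6) with $m_j=v_j^2$, and

$$T_n(\xi\alpha\mathbf W^T)=\mathbf V\,T_n(\mathbf P\cosh\sigma)\,\mathbf V^{-1}.$$

By (3), $T_n(\xi)\ge\frac12e^{n(\sigma+f(\sigma))}$. Also $|z_j-\rho_j|\le\rho_j$. Equation (5) and Theorem 1 therefore give

$$|c_i(n)-\rho_i|\le14(n+1)e^{-nf(\sigma)}\,v_i\max_j\frac{\rho_j}{v_j}.$$

As $f$ is 1-Lipschitz, $e^{-nf(\sigma)}\le\sqrt8\,r(KM^{1/n})^n$. The claim follows from $14\sqrt8<40$. ∎

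Two choices of $\mathbf v$ are of particular interest. On $\mathcal C(N,K,\kappa)$ we take $\mathbf v=\mathbf 1$ and $M=N$. Suppose instead that $\mathbf z=\mathbf 1$ and all centralities are at most $R$, where $R>1$. Then $\mathbf v=\boldsymbol\rho$ is admissible with $\kappa=1-1/R$ and $M=NR^2$. In this case (15) bounds the relative error of each individual agent, with no condition on the column sums.

**Remark 2 (Communication and memory).** Protocol (4) broadcasts one value per agent and round, as (1) does, and keeps one earlier estimate. Its tuning uses the horizon $n$. In exact arithmetic this can be avoided by storing the history of (1). Write $T_n(\xi x)/T_n(\xi)=\sum_ta_tx^t$, so that $\sum_ta_t=1$. By (5), the combination $\sum_ta_tc_i(t)$ of the iterates of (1), started from $\mathbf z$, equals the output of (4).

## IV. Limits of Distributed Estimation

In this section we show that larger messages, nonlinear updates and randomization cannot improve the exponent of Theorem 2 on $\mathcal C(N,K,\kappa)$.

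**Theorem 3.** *Let $\kappa\in[1/2,1)$, $K\ge1$ and $1\le n\le N-2$. Then*

$$\frac{r(KN^{1/n})^n}{28(n+2)}\ \le\ E_n\ \le\ 40(n+1)\,r(KN^{1/n})^n. \tag{16}$$

*The lower bound holds even if the agents know that $\mathbf z=\mathbf 1$.*

*Proof.* The upper bound is Theorem 2. For the lower bound we construct two networks that one agent cannot distinguish.

Put

$$B=\max\{1,\,N/(n+2)^2\}^{1/(n+1)},\qquad X=KB,$$

and let $p$, $q$ and $r=r(X)$ be as in (2). Take layers $\mathcal V_0=\{o\},\mathcal V_1,\dots,\mathcal V_{n+1}$ of sizes $N_0=1$ and $N_{l+1}=\lceil BN_l\rceil$. If $B=1$, there are $n+2\le N$ nodes. Otherwise $N_l\le(l+1)B^l$, so there are at most $(n+2)^2B^{n+1}=N$ nodes.

Join every $i\in\mathcal V_l$ to every $j\in\mathcal V_{l+1}$, and set

$$p_{ij}=\frac p{N_{l+1}},\qquad p_{ji}=\frac p{KN_{l+1}} .$$

Each node outside the last layer has total forward weight $p$. A node of $\mathcal V_l$, $l\ge1$, has total backward weight $q_l=pN_{l-1}/(KN_l)\le p/X=q$. Put $q_0=0$. Add self-loops so that all rows of $\mathbf P$ sum to one. The loops in the last layer have weight at least $p$, and we obtain $\mathbf P'$ by lowering each of them by $p$.

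The two instances have $\mathbf z=\mathbf 1$, with $\alpha\mathbf W^T$ equal to $\kappa\mathbf P$ and $\kappa\mathbf P'$ respectively. Both belong to $\mathcal C(N,K,\kappa)$. With $R=1/(1-\kappa)$, their centralities satisfy $\boldsymbol\rho=R\mathbf 1$ and $\boldsymbol\rho'\le R\mathbf 1$. The vector $\mathbf y=\mathbf 1-\boldsymbol\rho'/R$ solves

$$\mathbf y=\kappa\mathbf P'\mathbf y+\kappa p\,\mathbf 1_{\mathcal V_{n+1}} .$$

Define $\underline y_i=r^{n+2-l}$ for $i\in\mathcal V_l$. In every layer, including the first and the last,

$$\big[\kappa\mathbf P'\underline{\mathbf y}+\kappa p\,\mathbf 1_{\mathcal V_{n+1}}\big]_i=\kappa\Big(\frac pr+q_lr+q-q_l\Big)\underline y_i\ge\kappa\Big(\frac pr+qr\Big)\underline y_i=\underline y_i .$$

Since $(\mathbf I-\kappa\mathbf P')^{-1}\ge0$, we get $\mathbf y\ge\underline{\mathbf y}$. In particular, $\rho_o-\rho'_o\ge Rr^{n+2}$.

The instances differ only in data held by agents at distance $n+1$ from $o$. After $n$ rounds, the output of $o$ has the same distribution in both. By the triangle inequality,

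$$E_n\ge\tfrac12r(X)^{n+2}. \tag{17}$$

It remains to compare exponents. Let $\ell=\frac12\log N$ and $\sigma'=\frac12\log X$. Then

$$0\le\theta_0+\frac\ell{n+1}-\sigma'\le\frac{\log(n+2)}{n+1}.$$

Using that $f$ is decreasing, 1-Lipschitz and convex,

$$\begin{aligned}(n+2)f(\sigma')&\le f(0)+(n+1)f\Big(\theta_0+\frac\ell{n+1}\Big)+\log(n+2)\\&\le2f(0)+nf\Big(\theta_0+\frac\ell n\Big)+\log(n+2).\end{aligned}$$

For $\kappa\ge1/2$ we have $e^{2f(0)}\le(2+\sqrt3)^2<14$. Substitution in (17) completes the proof. ∎

### A. Number of communication rounds

Let $n^*$ be the least $n\ge1$ with $E_n\le\varepsilon$, and put

$$R=\frac1{1-\kappa},\qquad L=\log\frac1\varepsilon .$$

Iteration (1) needs at most $RL$ rounds, and in the worst case it needs $(1+o(1))RL$ as $R,L\to\infty$. We write $\asymp$ for equality up to absolute constant factors.

**Corollary 1.** *Suppose that $R\ge2$, $\varepsilon\le(10R)^{-4}$ and $N\ge RL+2$.*

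*i) For every $K\ge1$,*

$$n^*\asymp\min\Big\{RL,\ \tau RL+\sqrt{RL\,(L+\log N)}\Big\}. \tag{18}$$

*ii) Fix $K>1$, and let $R\to\infty$, $L/\log R\to\infty$ and $(\log N)/(RL)\to\nu\in[0,\infty)$. Then $n^*/(RL)$ tends to the unique $x\in(0,1)$ such that*

$$x=\tanh\Big(\frac{\log K}{2}+\frac\nu{2x}\Big). \tag{19}$$

*Proof.* For real $n>0$ let $g(n)=nf(\theta_0+\frac{\log N}{2n})$, and note that $g(n)/n$ is increasing. The hypotheses give $e^{L/4}\ge10R$ and $e^{L/2}\ge5L$, so $40(RL+2)\le e^{3L/4}$. For integers $1\le n\le RL$, Theorem 3 then shows that $E_n\le\varepsilon$ if $g(n)\ge2L$, and that $E_n>\varepsilon$ if $g(n)<L/4$. Recall also that $n^*\le RL$.

Equation (3) can be written as

$$\cosh f-1+\tanh\sigma\,\sinh f=\frac1{R-1}. \tag{20}$$

Since $f\le\operatorname{arccosh}2$, this gives $f^2+f\tanh\sigma\asymp1/R$, that is, $1/f\asymp\sqrt R+R\tanh\sigma$. Also $\tanh(\theta_0+y)\asymp\min\{1,\tau+y\}$ for $y\ge0$. Hence

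$$\frac1{g(n)}\asymp\min\Big\{\frac Rn,\ \frac{\sqrt R+\tau R}{n}+\frac{R\log N}{n^2}\Big\}.$$

If $n_0$ denotes the right side of (18), then $g(n_0)\asymp L$. By the monotonicity of $g(n)/n$, the thresholds $L/4$ and $2L$ are both crossed within a constant factor of $n_0$. This proves i).

For ii), equation (20) gives $Rf(\sigma)\tanh\sigma\to1$ uniformly in $\sigma\ge\theta_0$. Take $n=\lfloor xRL\rfloor$ with $x\in(0,1)$ fixed. The prefactors in (16) are $e^{o(L)}$, so

$$-\frac{\log E_n}{L}\to\frac{x}{\tanh(\theta_0+\nu/(2x))}.$$

This limit increases strictly with $x$, from $0$ to a value above $1$, and it equals $1$ exactly at the solution of (19). Since $E_n$ is nonincreasing in $n$, the claim follows. ∎

For $\nu=0$, equation (19) gives $x=\tau$. In this regime the best possible speed-up over (1) is exactly $(K+1)/(K-1)$. Thus any fixed asymmetry $K>1$ reduces the square-root acceleration to a constant factor. For $\nu>0$, equation (19) has the form of the speed bound in [13], with $\log K$ added to the growth rate.

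## V. Examples

### A. Cost of asymmetry

The table evaluates $r$ for $\kappa=0.99$. Its last row compares the exponent in (16) with that of (1).

| Effective asymmetry $X=KN^{1/n}$ | $1$ | $1.5$ | $2$ | $10/3$ | $10$ |
|---|---|---|---|---|---|
| $r(X)$ | 0.868 | 0.956 | 0.971 | 0.982 | 0.988 |
| $\log r(X)/\log\kappa$ | 14.1 | 4.5 | 2.9 | 1.8 | 1.2 |

The protection mechanism of [3] produces networks in our class. It imposes $\boldsymbol\rho=\mathbf 1$, so that $\alpha\sum_jw_{ji}=1-z_i$. If $\mathbf z>0$ and the weights are confined to $[\underline w,\overline w]$ with $\underline w>0$, then Theorem 2 applies with $\kappa=1-\min_iz_i$ and $K=\overline w/\underline w$. Both values are known before the control problem is solved. The bounds used in [3] give $K=10/3$.

### B. Failure of spectral tuning

Tuning (4) to the ellipse of Remark 1 means taking $\sigma=\theta_0$. Consider a binary tree of depth $n$ with root $o$. Let $\alpha\mathbf W^T=\kappa\mathbf P$, where $\mathbf P$ has weight $K/(2K+1)$ from a node to each child and $1/(2K+1)$ to its parent. Let $\mathbf z$ be the indicator of the leaves.

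The output $\mathbf c(n)$ is a polynomial of degree $n$ in $\alpha\mathbf W^T$ applied to $\mathbf z$. Only its leading term reaches the root, and its coefficient is $\prod_{t<n}\omega_t=2^{n-1}\xi^n/T_n(\xi)$. Since $T_n(\xi)\le e^{n(\theta_0+f(\theta_0))}$,

$$c_o(n)=\frac{2^{n-1}\xi^n}{T_n(\xi)}\Big(\frac{2K\kappa}{2K+1}\Big)^n\ge\frac12\Big(\frac{2K+2}{2K+1}\,r(K)\Big)^n .$$

For $K=2$ and $\kappa=0.99$ this exceeds $\frac12(1.16)^n$, although every true centrality is at most $100$. The spectral tuning therefore does not satisfy the guarantee of Theorem 2.

## VI. Conclusions

For networks with asymmetry at most $K$ and $\alpha\|\mathbf W\|_1\le\kappa\in[1/2,1)$, we have determined the optimal worst-case error of α-centrality estimation in $n\le N-2$ rounds, within a factor $O(n)$ on either side. It is governed by the effective asymmetry $KN^{1/n}$, and a linear protocol sending one value per round attains the optimal exponent. Two questions remain open. One is the exact polynomial prefactor, which matters at low accuracy. The other is the optimal error on a prescribed communication graph, since our lower bound is free to choose the graph and may use large degrees.
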